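# Strong Convergence for the Split Generalized Mixed Equilibrium Problem in Arbitrary Banach Spaces under a σ-Weak Compactness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split generalized mixed equilibrium problem between two arbitrary real Banach spaces. The data are pseudomonotone, the operators are continuous, and the usual convexity and semicontinuity conditions hold. Given a set $X$ covered by countably many weakly compact sets, we construct a shrinking projection scheme which converges in norm to a solution whenever some solution lies in $X$. If the first space is reflexive, $X$ may be the whole space. Inverse strong monotonicity, coercivity and knowledge of the norm of the linear operator are not needed.

For separable $X$ the covering condition is also necessary. It must hold as soon as some method based on point evaluations of the operators, possibly randomized, converges weakly to the solution with probability bounded away from zero on all inverse-strongly monotone problems whose unique solution lies in $X$.

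**Keywords** split generalized mixed equilibrium problem; nonreflexive Banach space; strong convergence; weak compactness; randomized method

**2020 Mathematics Subject Classification** 47J25; 47J20; 47H05; 46B10

## 1 Introduction and Preliminaries

Let $K$ be a nonempty closed convex subset of a real Banach space $E$ with dual $E^*$. Given $g:K\times K\to\mathbb R$, $\psi:K\to\mathbb R$ and $S:K\to E^*$, the generalized mixed equilibrium problem asks for $u\in K$ with

$$g(u,y)+\psi(y)-\psi(u)+\langle Su,y-u\rangle\ge0\quad\text{for all }y\in K. \tag{1.1}$$

We write $GMEP(g,\psi,S)$ for its solution set. The case $\psi=0$, $S=0$ is the equilibrium problem of Blum and Oettli [1], and the case $g=0$ is a mixed variational inequality.

Split problems link two problems by a linear operator. They were considered for feasibility by Censor and Elfving [2], for monotone inclusions by Moudafi [3], and for equilibria by He [4]. In 2016, Ye [5] posed the following split generalized mixed equilibrium problem (SGMEP). Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $(C,f,\varphi,B)$ and $(K,g,\psi,S)$ be data as above in $E_1$ and $E_2$. One seeks a point of

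$$\Omega=\{x\in GMEP(f,\varphi,B):Ax\in GMEP(g,\psi,S)\}. \tag{1.2}$$

Although the problem is posed in Banach spaces, the weak and strong convergence theorems of [5] concern Hilbert spaces. They also require monotone bifunctions, inverse-strongly monotone $B$ and $S$, a coercivity or boundedness condition, and a step size below $\|A\|^{-2}$.

Later work on related problems has relaxed these assumptions. Owolabi, Alakoya and Mewomo [6] treat pseudomonotone non-Lipschitz split variational inequalities in Hilbert spaces without knowing $\|A\|$. Uniformly convex and uniformly smooth spaces are treated in [7] for split inclusions and in [9] for systems of equilibrium problems. The closest result known to us is that of Abass, Ugwunnadi, Jolaoso and Narain [8], on split generalized equilibrium problems in reflexive spaces. For linear equations on a smooth, uniformly convex space, an arbitrary range space is allowed in [10].

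The next two examples lie outside the reflexive setting.

**Example 1.1** Let $E_2=c_0$ and $K=\{v:\sum_{k\ge1}2^{-k}v_k\ge1\}$. The distance from $0$ to $K$ is $1$, but every point of $K$ has norm greater than $1$. Thus even the metric projection, which is the resolvent used in [5] when $g=0$ and $\psi=0$, need not exist.

**Example 1.2** Let $C$ be the set of probability densities in $E_1=L^1[0,1]$, let $K=E_2$ be the space of continuous functions on $[0,1]$, and put $(Ax)(t)=\int_0^tx$. For fixed $b\in K$ let $\langle Su,v\rangle=\int_0^1(u-b)^{1/3}v$, and let the other data vanish. Then $\Omega$ consists of the densities with distribution function $b$. Neither space is reflexive, and $S$ is monotone and continuous but not Lipschitz.

In this paper we treat (1.2) in arbitrary Banach spaces, under conditions (H1)–(H5) below, which are weaker than the conditions of [5].

- Theorem 3.1, together with Lemma 2.1, gives a strongly convergent scheme whenever $\Omega$ meets a prescribed countable union of weakly compact subsets of $E_1$. Nothing is assumed about $E_2$.
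- Theorem 3.2 shows that, on separable subspaces, no method using point evaluations of the operators reaches a larger kind of set. This holds even for randomized methods which need only converge weakly with probability bounded away from zero.

Together they characterize the separable sets, convex or not, which suffice as prior information about a solution (Corollary 3.4).

Our scheme follows the shrinking projection method [11] and outer approximation [12], with the strongly rotund objectives of Borwein and Lewis [13]. Its half-spaces are of the type used in [14,15], and their analysis uses Minty's segment argument. The converse uses resisting oracles [16], smoothed maxima of affine functions as in [17], and the idea of a locking sequence from inductive inference [18]. It is analogous to Kechris's description of σ-bounded sets by a game [19]. Related questions on regularization and computability are studied in [20,21].

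## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence, $D(v,r)$ for the closed ball, $d_K$ for the distance to $K$, and $t^+=\max\{t,0\}$. The linear part of a continuous affine function $\ell$ is denoted by $\ell'$. A mapping $S$ is *1-inverse-strongly monotone* if $\langle Sx-Sy,x-y\rangle\ge\|Sx-Sy\|^2$ for all $x,y$.

A subset of $E$ is called *small* if it is contained in a countable union of weakly compact sets, and *large* otherwise. Countable sets and countable unions of small sets are small.

**Definition 2.1** [13] A proper convex function $\Phi:E\to(-\infty,+\infty]$ is *strongly rotund* if it is strictly convex on its domain $\operatorname{dom}\Phi$, its sublevel sets are weakly compact, and $x_n\to x$ whenever $x_n\rightharpoonup x$ and $\Phi(x_n)\to\Phi(x)<\infty$.

**Lemma 2.1** *Every small set $X\subset E$ lies in the domain of a strongly rotund function.*

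**Proof** Let $X\subset\bigcup_kW_k$ with $W_k$ weakly compact, and choose $t_k>0$ with $t_kW_k\subset D(0,1/k)$. Then $W=\{0\}\cup\bigcup_kt_kW_k$ is weakly compact. By [22], every weakly compact set lies in the range of an injective bounded linear operator $J:Z\to E$ with $Z$ reflexive. Applying this to $W$ gives $X\subset J(Z)$. By [23], every reflexive space has an equivalent locally uniformly convex norm. Give $Z$ such a norm, and put $\Phi(Jz)=\|z\|^2$ and $\Phi=+\infty$ outside $J(Z)$.

This function is strictly convex on $J(Z)$ and has weakly compact sublevel sets. If $Jz_n\rightharpoonup Jz$ and $\|z_n\|\to\|z\|$, then $z_n\rightharpoonup z$ by reflexivity and injectivity. Local uniform convexity gives $z_n\to z$, so $Jz_n\to Jz$. ∎

For data $(K,g,\psi,S)$ and $v,w,y\in K$, put

$$G_v(w,y)=g(w,y)+\psi(y)-\psi(w)+\langle Sv,y-w\rangle,\qquad G(w,y)=G_w(w,y).$$

We use the following conditions, for all $x,y\in K$:

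(H1) $g(x,x)=0$;

(H2) $G$ is pseudomonotone, that is, $G(x,y)\ge0$ implies $G(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}g(x+t(y-x),y)\le g(x,y)$;

(H4) $g(x,\cdot)$ and $\psi$ are convex and lower semicontinuous;

(H5) $S$ is norm-to-norm continuous.

Condition (H2) holds if $S$ is monotone and $g$ is monotone, that is, $g(x,y)+g(y,x)\le0$. The hypotheses of [5, Theorems 3.1 and 3.2] imply (H1)–(H5) for both sets of data.

**Lemma 2.2** [1] *Let $g$ be a monotone bifunction on a nonempty weakly compact convex set $K$. Suppose that* (H1) *and* (H3) *hold and that each $g(x,\cdot)$ is convex and lower semicontinuous. Then some $w\in K$ satisfies $g(w,y)\ge0$ for all $y\in K$.*

**Lemma 2.3** *Let $h:K\to\mathbb R$ be convex, $v\in K$, $r>0$ and $m\in\mathbb R$. If $h\ge m$ on $K\cap D(v,r)$, then there is a continuous affine $\ell$ on $E$ with $\ell\le h$ on $K$ and $\ell\ge m$ on $D(v,r)$.*

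**Proof** Separate the epigraph of $h$ from the open convex set $\operatorname{int}D(v,r)\times(-\infty,m)$ by a closed hyperplane. It is not vertical, because $v\in K\cap\operatorname{int}D(v,r)$. Hence it is the graph of the required function. ∎

The following notion replaces the resolvent. For $v\in K$ and $0<2\sigma\le\rho$, set

$$\theta=\min\Big\{1,\ \sup_{z\in K\cap D(v,\rho)}\ \inf_{y\in K\cap D(v,2\sigma)}\frac{G_v(z,y)}{\|z-v\|+2\sigma}\Big\}. \tag{2.1}$$

Under (H4), each $G_v(z,\cdot)$ has a continuous affine minorant, so $\theta$ is finite.

**Definition 2.2** A *$(\rho,\sigma)$-step at $v$* is a pair $(w,\ell)$, where $w\in K\cap D(v,\rho)$ and $\ell$ is a continuous affine function with $\ell\le G_v(w,\cdot)$ on $K$, such that

$$\Big(\inf_{D(v,\sigma)}\ell\Big)^+\ge\tfrac13(\theta-\sigma)(\|w-v\|+\sigma). \tag{2.2}$$

The *cut* of the step is the closed convex set

$$\{y\in E:\ \ell(y)+\langle Sw-Sv,y-w\rangle\le0\}. \tag{2.3}$$

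A step depends on $S$ only through $Sv$, and its cut needs one more value, $Sw$. Parts (2) and (3) of the next lemma show that in the main cases $\theta$ need not be computed.

**Lemma 2.4** *Assume* (H1)–(H5), *and let $v\in K$ and $0<2\sigma\le\rho$.*

(1) *A $(\rho,\sigma)$-step at $v$ exists.*

(2) *Let $g$ be monotone, and let $w\in K\cap D(v,2\sigma)$ satisfy*

$$G_v(w,y)\ge-\sigma^2/2\quad\text{for all }y\in K\cap D(v,2\sigma). \tag{2.4}$$

*If $\ell$ is given by Lemma 2.3 for this inequality, then $(w,\ell)$ is a $(\rho,\sigma)$-step.*

(3) *Problem* (2.4) *is solvable if $g=0$, and also if $g$ is monotone and $E$ is reflexive.*

**Proof** (1) If $\theta\le\sigma$, take $w=v$ and any continuous affine minorant of $G_v(v,\cdot)$. Otherwise, (2.1) gives $w\in K\cap D(v,\rho)$ with

$$G_v(w,y)\ge(\theta-\sigma)(\|w-v\|+2\sigma)\quad\text{for all }y\in K\cap D(v,2\sigma).$$

Lemma 2.3 then supplies $\ell$ satisfying (2.2).

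(2) Put $a=\|\ell'\|$. Since $\ell\ge-\sigma^2/2$ on $D(v,2\sigma)$, we have $\ell(v)\ge2\sigma a-\sigma^2/2$. For $z\in K$, monotonicity gives

$$G_v(z,w)\le-G_v(w,z)\le-\ell(z)\le\sigma^2/2+a\|z-v\|.$$

Taking $y=w$ in (2.1), we find $\theta\le a+\sigma/4$. Therefore

$$\inf_{D(v,\sigma)}\ell=\ell(v)-\sigma a\ge\sigma(a-\sigma/2)\ge\sigma(\theta-\sigma).$$

As $\|w-v\|+\sigma\le3\sigma$, inequality (2.2) follows.

(3) If $g=0$, minimize the convex function $\psi+\langle Sv,\cdot\rangle$ on $K\cap D(v,2\sigma)$ to accuracy $\sigma^2/2$. In the other case, apply Lemma 2.2 to $G_v$ on this set. ∎

The cuts remove every nonsolution, in a locally uniform way.

**Lemma 2.5** *Assume* (H1)–(H5).

(1) *Every cut contains $GMEP(g,\psi,S)$.*

(2) *Let $u\in K\setminus GMEP(g,\psi,S)$. There are integers $1\le i<j$ such that, with $(\rho,\sigma)=(2^{-i},2^{-j})$, no cut of a $(\rho,\sigma)$-step at a point of $K\cap D(u,\sigma)$ contains $u$.*

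**Proof** (1) If $y$ is a solution, then (H2) yields $\ell(y)+\langle Sw-Sv,y-w\rangle\le G(w,y)\le0$.

(2) Choose $y_0\in K\setminus\{u\}$ and $c\in(0,1]$ with $G(u,y_0)<-3c\|y_0-u\|$, and put $z_t=u+t(y_0-u)$. By (H3) and the lower semicontinuity of $\psi$, we have $G_u(z_t,y_0)<-3c\|y_0-u\|$ for all small $t>0$. Convexity gives

$$0=G_u(z_t,z_t)\le(1-t)G_u(z_t,u)+tG_u(z_t,y_0).$$

Consequently, for all small $t>0$,

$$G_u(z_t,u)>3c\|z_t-u\|. \tag{2.5}$$

By (H5), choose $\rho=2^{-i}$ so that

$$\|Sy-Sy'\|\le c/5\quad\text{for }y,y'\in K\cap D(u,2\rho). \tag{2.6}$$

Fix $z=z_t$ satisfying (2.5) and $0<a:=\|z-u\|\le\rho/2$. The function $(v,y)\mapsto G_v(z,y)$ is lower semicontinuous on $K\times K$. Hence there is $\sigma=2^{-j}\le\min\{a/3,c/4\}$ such that

$$G_v(z,y)\ge2ca\quad\text{for }v,y\in K\cap D(u,3\sigma).$$

In particular $j>i$.

Let $(w,\ell)$ be a $(\rho,\sigma)$-step at $v\in K\cap D(u,\sigma)$. Then $\|z-v\|+2\sigma\le2a\le\rho$ and $D(v,2\sigma)\subset D(u,3\sigma)$, so $\theta\ge c$. The right side of (2.2) is therefore positive. Since $u\in D(v,\sigma)$, we obtain

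$$\ell(u)\ge\tfrac c4(\|w-v\|+\sigma).$$

Both $v$ and $w$ lie in $D(u,2\rho)$, so (2.6) gives

$$|\langle Sw-Sv,u-w\rangle|\le\tfrac c5(\|w-v\|+\sigma).$$

Thus $u$ is not in the set (2.3). ∎

For the converse we must say which procedures are allowed.

**Definition 2.3** Fix all data except $B$ and $S$. A *method* consists of a probability space $(\Theta,\Sigma,\Pr)$ and a sequence of rules. In round $n$ it chooses a *query*, namely a point of $C$ and a point of $K$, as a function of $\omega\in\Theta$ and the earlier answers. The *answer* consists of the values of $B$ and $S$ at these points. The method then chooses an *output* in $E_1$ as a function of $\omega$ and the first $n$ answers.

If $\Theta$ is a single point, the method is *deterministic* and its rules are arbitrary. Otherwise the rules must be measurable for the product of $\Sigma$ and the Borel σ-algebras.

A scheme with finitely many evaluations per iteration, including line searches, fits this definition: it repeats its last output until the iteration is finished.

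Let $Y$ be a closed subspace of $E$. A *test problem on $Y$* is an SGMEP with

$$E_1=E_2=E,\quad A=I,\quad C=K=Y,\quad f=g=0,\quad\varphi=\psi=0,\quad B=0,$$

and with $S:Y\to E^*$ 1-inverse-strongly monotone. Only the queries to $S$ carry information about a test problem, so we ignore the others.

**Lemma 2.6** *Let $(a_j)$ be a finite or infinite sequence of continuous affine functions on $E$ with $|a_j(0)|+\|a_j'\|\le2^{-j}$. For each $y\in Y$ there is a unique $\tau(y)\ge0$ with $\sum_j(a_j(y)-\tau(y))^+=\tau(y)$. It is positive exactly when some $a_j(y)$ is positive. Put*

$$Sy=\sum_j(a_j(y)-\tau(y))^+a_j'.$$

(1) *$S$ is 1-inverse-strongly monotone.*

(2) *If the set $\{y\in Y:a_j(y)\le0\text{ for all }j\}$ is nonempty, it is the solution set of the test problem defined by $S$.*

(3) *Let $\tau_m$ and $S_m$ correspond to $a_1,\dots,a_m$. If $a_j(y)\le\tau_m(y)$ for all $j>m$, then $Sy=S_my$.*

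**Proof** Since $\sum_j|a_j(y)|<\infty$, the function $t\mapsto\sum_j(a_j(y)-t)^+$ is finite, continuous and nonincreasing on $[0,\infty)$. This proves the assertions about $\tau$. Write $\lambda_j(y)=(a_j(y)-\tau(y))^+$, so that $\sum_j\lambda_j(y)=\tau(y)$.

(1) From $(s^+-t^+)(s-t)\ge(s^+-t^+)^2$ and $\sum_j\|a_j'\|^2\le1$ we get

$$\begin{aligned}\langle Sx-Sy,x-y\rangle&=\sum_j(\lambda_j(x)-\lambda_j(y))(a_j(x)-a_j(y))\\&\ge\sum_j(\lambda_j(x)-\lambda_j(y))^2+(\tau(x)-\tau(y))^2\ge\|Sx-Sy\|^2.\end{aligned}$$

(2) The operator vanishes on the stated set. If $p$ belongs to the set and $y\in Y$ does not, then

$$\langle Sy,p-y\rangle=\sum_j\lambda_j(y)(a_j(p)-a_j(y))\le-\tau(y)^2<0.$$

(3) The number $\tau_m(y)$ solves the equation for $\tau(y)$, and all terms with $j>m$ vanish. ∎

## 3 Main Results

Fix a sequence $(\rho_n,\sigma_n)$ which runs through the pairs $(2^{-i},2^{-j})$, $1\le i<j$, and takes each of them infinitely often.

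**Theorem 3.1** (Strong convergence theorem) *Let $E_1$ and $E_2$ be real Banach spaces and $A:E_1\to E_2$ a bounded linear operator. Let $C\subset E_1$ and $K\subset E_2$ be nonempty, closed and convex, and let both $(C,f,\varphi,B)$ and $(K,g,\psi,S)$ satisfy* (H1)–(H5). *Let $\Phi$ be strongly rotund on $E_1$. Starting from $C_1=C$, choose*

$$\begin{cases}
x_n=\operatorname{argmin}_{C_n}\Phi,\\
v_n\in K\text{ with }\|v_n-Ax_n\|\le d_K(Ax_n)+1/n,\qquad e_n\in\partial d_K(Ax_n),\\
L_n=\text{the cut of a }(\rho_n,\sigma_n)\text{-step at }x_n\text{ for }(C,f,\varphi,B),\\
M_n=\text{the cut of a }(\rho_n,\sigma_n)\text{-step at }v_n\text{ for }(K,g,\psi,S),\\
C_{n+1}=\{x\in C_n\cap L_n:\ Ax\in M_n,\ \ d_K(Ax_n)+\langle e_n,Ax-Ax_n\rangle\le0\},
\end{cases}\tag{3.1}$$

*and stop if $C_n\cap\operatorname{dom}\Phi=\emptyset$.*

(1) *If $\Omega\cap\operatorname{dom}\Phi\ne\emptyset$, the scheme never stops, $x_n\to p$ and $v_n\to Ap$, where $p$ is the unique minimizer of $\Phi$ on $\Omega$.*

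(2) *If $\Omega\cap\operatorname{dom}\Phi=\emptyset$, then the scheme stops or $\Phi(x_n)\to+\infty$.*

**Proof** Each $C_n$ is closed and convex. If it meets $\operatorname{dom}\Phi$, then $x_n$ exists by weak compactness of the sublevel sets and is unique by strict convexity. The steps exist by Lemma 2.4. Since $d_K$ is convex and 1-Lipschitz, $e_n$ exists and $\|e_n\|\le1$.

For $x\in\Omega$ we have

$$d_K(Ax_n)+\langle e_n,Ax-Ax_n\rangle\le d_K(Ax)=0.$$

Together with Lemma 2.5(1), this gives $\Omega\subset C_n$ by induction. The sequence $\Phi(x_n)$ is nondecreasing. If $\Omega$ meets $\operatorname{dom}\Phi$, the scheme therefore never stops and this sequence is bounded. It remains to show that whenever the scheme does not stop and $\gamma=\lim_n\Phi(x_n)$ is finite, the convergence in (1) holds with $\Phi(p)<\infty$.

Put $C_\infty=\bigcap_nC_n$. The sequence $\{x_n\}$ lies in the weakly compact set $\{\Phi\le\gamma\}$. Each of its weak cluster points $p$ belongs to $C_\infty$ and satisfies

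$$\Phi(p)\le\gamma\le\inf_{C_\infty}\Phi.$$

Hence $p$ is the unique minimizer of $\Phi$ on $C_\infty$, and $\Phi(p)=\gamma$. It follows that $x_n\rightharpoonup p$, and strong rotundity gives $x_n\to p$.

Because $p\in C_{n+1}$,

$$d_K(Ax_n)\le\langle e_n,Ax_n-Ap\rangle\le\|Ax_n-Ap\|\to0.$$

Thus $v_n\to Ap$ and $Ap\in K$.

Suppose that $Ap\notin GMEP(g,\psi,S)$, and take the pair $(\rho,\sigma)$ given by Lemma 2.5(2) for $u=Ap$. Some $n$ satisfies both $(\rho_n,\sigma_n)=(\rho,\sigma)$ and $\|v_n-Ap\|\le\sigma$. Then $Ap\notin M_n$, which contradicts $p\in C_{n+1}$. The same argument with $x_n$ and $L_n$ gives $p\in GMEP(f,\varphi,B)$.

So $p\in\Omega$. As $\Omega\subset C_\infty$, it is the unique minimizer of $\Phi$ on $\Omega$. ∎

Taking a squared Hilbert norm for $\Phi$ gives a result whose hypotheses are weaker than those of [5, Theorems 3.1 and 3.2].

**Corollary 3.1** *Let $E_1$ be a Hilbert space and $E_2$ any Banach space. Assume* (H1)–(H5) *for both sets of data, and $\Omega\ne\emptyset$. For $x_0\in E_1$, scheme* (3.1) *with the metric projections $x_n=P_{C_n}x_0$ satisfies $x_n\to P_\Omega x_0$ and $v_n\to AP_\Omega x_0$.*

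Every reflexive space has an equivalent locally uniformly convex norm [23], and the square of such a norm is strongly rotund.

**Corollary 3.2** *Let $E_1$ be reflexive, with an equivalent locally uniformly convex norm $|\cdot|$, and let $E_2$ be any Banach space. Assume* (H1)–(H5) *for both sets of data, and take $\Phi=|\cdot-x_0|^2$. If $\Omega\neq\emptyset$, then $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $x_0$ for $|\cdot|$. If $\Omega=\emptyset$, the scheme stops or $\|x_n\|\to\infty$.*

The entropy $\Phi(x)=\int_0^1x\log x$, with value $+\infty$ unless $x\ge0$, is strongly rotund on $L^1[0,1]$ by [13]. This covers Example 1.2 when the density has finite entropy.

**Corollary 3.3** *Let $E_1=L^1[0,1]$, let $E_2$ be any Banach space, and let $\Phi$ be the entropy. Assume* (H1)–(H5) *for both sets of data. If $\Phi$ is finite at some point of $\Omega$, then $\{x_n\}$ converges in $L^1$ to the minimizer of $\Phi$ on $\Omega$.*

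**Remark 3.1** Each iteration of (3.1) evaluates $B$ and $S$ twice each and adds at most three affine constraints. In the cases of Lemma 2.4(3), a step is an approximate convex minimization or an auxiliary monotone equilibrium problem on a ball. In the remaining cases Lemma 2.4(1) uses the max–min problem (2.1), which need not be a convex program. No rate of convergence is claimed.

We now show that the restriction to small sets is not a defect of the scheme. A method for the test problems on $Y$ is said to *recover* $p\in Y$ if there is $\eta>0$ with the following property: for every test problem with $\Omega=\{p\}$, the outputs converge weakly to $p$ on an event of probability at least $\eta$. The number $\eta$ may depend on $p$, but not on $S$.

**Theorem 3.2** (Converse theorem for weak convergence) *Let $Y$ be a separable closed subspace of a real Banach space $E$. For every method in the sense of Definition 2.3, deterministic or randomized, the set of points of $Y$ which it recovers is contained in a countable union of weakly compact sets.*

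**Proof** Suppose that the set of recovered points is large. Splitting it into countably many parts, we find $\eta\in(0,1)$ and a bounded large set $X\subset Y$ whose points are all recovered with this $\eta$.

In this proof, closures and open sets in $E^{**}$ refer to the weak* topology. Continuous affine functions on $E$ are extended weak* continuously to $E^{**}$. We repeatedly use that all subsets of $Y$ and of $Y\times Y$ are Lindelöf in the norm topology.

*Step 1. Points of the bidual.* Call a finite set $Q\subset E^{**}$ *free* if $\operatorname{conv}Q\cap E=\emptyset$. Let $\operatorname{cone}Q$ be the set of its nonnegative linear combinations, with $\operatorname{cone}\emptyset=\{0\}$. For $Z\subset X$ put

$$Z^\sharp=\{s\in E^{**}:Z\cap U\text{ is large for every open }U\ni s\}.$$

This is a closed subset of $\overline Z$, and $Z\setminus Z^\sharp$ is small by the Lindelöf property. We claim that, after replacing $X$ by a large subset,

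$$\text{if }Q\subset\overline X\text{ is free and }Z\subset X\text{ is large, then }Q\cup\{s\}\text{ is free for some }s\in Z^\sharp. \tag{3.2}$$

The set $Z\cap Z^\sharp$ is large and its closure lies in $Z^\sharp$. So it suffices to prove (3.2) with $\overline Z$ in place of $Z^\sharp$.

Suppose first that $\overline{X'}\subset E+\operatorname{cone}Q'$ for some large $X'\subset X$ and some free $Q'$. Replace $X$ by $X'$. Every point of $\overline X\setminus E$ is then the sum of a point of $E$ and a nonnegative combination of $Q'$ whose coefficients are not all zero. Convex combinations of such points have the same form, so they lie outside $E$. Hence every finite subset of $\overline X\setminus E$ is free. A large $Z\subset X$ is bounded and not relatively weakly compact, so $\overline Z\setminus E$ is nonempty, and any of its points will do.

If no such $X'$ and $Q'$ exist, keep $X$. Since $-Q$ is free, there is $s\in\overline Z$ outside $E-\operatorname{cone}Q$. Then $Q\cup\{s\}$ is free. This proves (3.2).

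*Step 2. Simulated runs.* A *position* is a finite sequence $\pi=(c_1,\dots,c_m)$ of continuous affine functions on $E$. Write $\pi'\succeq\pi$ if $\pi$ is an initial segment of $\pi'$, and define the open set

$$V(\pi)=\{s\in E^{**}:c_j(s)<0\text{ for }1\le j\le m\}.$$

By recursion we attach to each position nonrandom multiples $a_j=\varepsilon_jc_j$ with $\varepsilon_j>0$, and for each $\omega$ a finite simulated run of the method. We use $\tau_k$ and $S_k$ from Lemma 2.6. At the empty position, the first query is pending and the current output is $0$.

Suppose that stages $1,\dots,m-1$ are complete, and that each query $z$ answered at a stage $k<m$ satisfies $\tau_k(z)>0$. Let $\varepsilon_m$ be the largest number $2^{-i}$, $i\ge0$, such that $|a_m(0)|+\|a_m'\|\le2^{-m}$ and the event

$$N_m=\{a_m(z)>\tau_k(z)\text{ for some query }z\text{ answered at a stage }k<m\}$$

has probability at most $\eta2^{-m-1}$. Such a number exists: fewer than $m$ queries have been answered, so these events decrease to the empty set as the multiplier tends to zero.

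Now let $z$ be the pending query. If $c_m(z)\le0$, leave it pending. If $c_m(z)>0$, answer it with $S_mz$, and let the method produce its next output and query. In this case $\tau_m(z)>0$, so the recursion can continue.

The pending query and the current output $x(\pi)$ are random variables determined by $\pi$. An infinite sequence $(c_j)$ determines an operator $S$ by Lemma 2.6. Outside $\bigcup_mN_m$, an event of probability at most $\eta/2$, every simulated answer is the true value of $S$, by Lemma 2.6(3).

*Step 3. Locking part of the probability in an open set.* Let $Q$ be free, $U$ open, and $\pi_0$ a position with $Q\subset V(\pi_0)$. Suppose that $W=X\cap U\cap V(\pi_0)$ is large. We claim that there are $\pi\succeq\pi_0$ with $Q\subset V(\pi)$, and a large set $Z\subset X\cap V(\pi)$, such that

$$\pi'\succeq\pi,\quad Q\subset V(\pi'),\quad Z\cap V(\pi')\ne\emptyset\quad\Longrightarrow\quad\Pr\{x(\pi')\in U\}\ge\eta/4. \tag{3.3}$$

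Within this step, consider only positions $\pi\succeq\pi_0$ with $Q\subset V(\pi)$. Call such a position *poor* if $\Pr\{x(\pi)\in U\}<\eta/4$, and put

$$Z(\pi)=(W\cap V(\pi))\setminus\bigcup\{V(\pi'):\pi'\succeq\pi,\ \pi'\text{ poor}\}.$$

Each pair $\pi$, $Z(\pi)$ satisfies (3.3). Suppose, for a contradiction, that every $Z(\pi)$ is small.

If $p,y\in Y$ are distinct, then $y$ lies outside the compact convex set $\operatorname{conv}(Q\cup\{p\})$, because $Q$ is free. Hence some continuous affine function on $E$ is negative on $Q\cup\{p\}$ and positive at $y$. By the Lindelöf property, countably many such functions serve for all pairs $(p,y)$. List them as $b_1,b_2,\dots$, each repeated infinitely often. Thus every $b_k$ is negative on $Q$, and

$$\text{for distinct }p,y\in Y,\quad b_k(p)<0<b_k(y)\text{ for infinitely many }k. \tag{3.4}$$

For each $\pi$, choose countably many poor positions $\pi'\succeq\pi$ whose sets $V(\pi')$ cover $(W\cap V(\pi))\setminus Z(\pi)$. Let $\mathcal T$ be the smallest family of positions which contains $\pi_0$ and is closed under passing to these chosen extensions and under appending any $b_k$. It is countable.

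The law of a pending query has at most countably many atoms. Since $W$ is large, we can therefore choose $p\in W$ such that, for every $\pi\in\mathcal T$,

$$p\notin Z(\pi)\quad\text{and}\quad\Pr\{\text{the query pending at }\pi\text{ equals }p\}=0. \tag{3.5}$$

Starting from $\pi_0$, perform two operations for each $k=1,2,\dots$ in turn. First append $b_k$ if $b_k(p)<0$. Then pass to a chosen poor extension $\pi'$ with $p\in V(\pi')$, which is possible by (3.5). The positions obtained stay in $\mathcal T$, and their lengths tend to infinity by (3.4). They define an infinite sequence $(c_j)$ with infinitely many poor initial segments.

Every $c_j$ is negative at $p$. At each other point of $Y$, infinitely many $c_j$ are positive. By Lemma 2.6, the resulting test problem has $\Omega=\{p\}$. Moreover, a query can remain pending forever only if it equals $p$. By (3.5), almost surely infinitely many queries are answered.

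Since $p\in X$, the true outputs converge weakly to $p$ on an event of probability at least $\eta$. By Step 2, it follows that $x(c_1,\dots,c_m)\rightharpoonup p$ on an event of probability at least $\eta/2$. As $p\in U$, Fatou's lemma gives

$$\liminf_{m\to\infty}\Pr\{x(c_1,\dots,c_m)\in U\}\ge\eta/2.$$

This contradicts the existence of infinitely many poor initial segments, and proves the claim.

*Step 4. Locking too much probability.* Fix an integer $\nu>4/\eta$. The set $X\cap X^\sharp$ is large, hence infinite. Separating $\nu$ of its points, we obtain pairwise disjoint open sets $U_1,\dots,U_\nu$ with every $X\cap U_i$ large. Repeated use of (3.2) gives points $r_i\in(X\cap U_i)^\sharp$ such that $Q_0=\{r_1,\dots,r_\nu\}$ is free. Let $\pi_0$ now be the empty position.

Let $1\le i\le\nu$. Suppose that we have a position $\pi_{i-1}$ and a free set $Q_{i-1}$ with

$$Q_0\subset Q_{i-1}\subset\overline X\cap V(\pi_{i-1}).$$

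Since $r_i\in V(\pi_{i-1})$, the set $X\cap U_i\cap V(\pi_{i-1})$ is large. Step 3, applied to $Q_{i-1}$ and $U_i$, gives $\pi_i\succeq\pi_{i-1}$ with $Q_{i-1}\subset V(\pi_i)$, and a large set $Z_i\subset X\cap V(\pi_i)$ satisfying (3.3).

For some positive integer $k$, the set

$$\{p\in Z_i:c(p)\le-1/k\text{ for every }c\text{ in }\pi_i\}$$

is large. By (3.2), its closure contains a point $s_i$ such that $Q_i=Q_{i-1}\cup\{s_i\}$ is free. We have $s_i\in\overline{Z_i}\cap V(\pi_i)$, so the construction continues.

For every $i$, the final position $\pi_\nu$ extends $\pi_i$, and the open set $V(\pi_\nu)$ contains $Q_{i-1}$ and $s_i$. It therefore meets $Z_i$. By (3.3),

$$1\ge\sum_{i=1}^\nu\Pr\{x(\pi_\nu)\in U_i\}\ge\nu\eta/4>1.$$

This contradiction proves the theorem. ∎

The two theorems combine into a characterization.

**Corollary 3.4** *Let $X$ be a separable subset of a real Banach space $E_1$. The following are equivalent.*

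(1) *$X$ is contained in a countable union of weakly compact sets.*

(2) *There is a strongly rotund $\Phi$ on $E_1$ with the following property. For every Banach space $E_2$ and every SGMEP satisfying* (H1)–(H5) *and $\Omega\cap X\ne\emptyset$, scheme* (3.1) *converges strongly to a point of $\Omega$.*

(3) *Some method, possibly randomized, for the test problems on $\overline{\operatorname{span}}\,X$ recovers every point of $X$.*

**Proof** Lemma 2.1 and Theorem 3.1 show that (1) implies (2).

Scheme (3.1) uses $B$ and $S$ only through two evaluations of each per iteration. Fix its choices as functions of the values received, and continue arbitrarily if it stops. It is then a deterministic method. Test problems satisfy (H1)–(H5), so (2) implies (3).

Finally, (3) implies (1) by Theorem 3.2. ∎

**Corollary 3.5** *Let $Y$ be a separable real Banach space, and let $X$ be the set of points recovered by a given method for the test problems on $Y$.*

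(1) *For a suitable $\Phi$, the deterministic scheme* (3.1) *converges strongly to a solution of every SGMEP with $E_1=Y$ which satisfies* (H1)–(H5) *and has a solution in $X$.*

(2) *If $Y$ is not reflexive, then $X$ is meagre in $Y$.*

**Proof** Part (1) follows from Corollary 3.4. For (2), apply Theorem 3.2 and note that weakly compact subsets of a nonreflexive Banach space are closed and have empty interior. ∎

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63**(1994), 123-145.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8**(1994), 221-239.

[3] A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.*, **150**(2011), 275-283.

[4] Z. He, The split equilibrium problem and its convergence algorithms, *J. Inequal. Appl.*, **2012**(2012), Article 162.

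[5] J. Ye, Weak and strong convergence theorems for split generalized mixed equilibrium problem, *Ann. of Appl. Math.*, **32**(2016), 54-68.

[6] A.O.-E. Owolabi, T.O. Alakoya, O.T. Mewomo, A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems, *Open Math.*, **21**(2023), Article 20220571.

[7] M. Abbas, F. Gürsoy, Y. Ibrahim, A.R. Khan, Split variational inclusions for Bregman multivalued maximal monotone operators, *RAIRO Oper. Res.*, **55**(2021), S2417-S2431.

[8] H.A. Abass, G.C. Ugwunnadi, L.O. Jolaoso, O.K. Narain, On split generalized equilibrium and fixed point problems of Bregman W-mappings with multiple output sets in reflexive Banach spaces, *Math. Model. Anal.*, **28**(2023), 653-672.

[9] M.O. Uba, Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints, arXiv:2608.04427, 2026.

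[10] F. Schöpfer, A.K. Louis, T. Schuster, Nonlinear iterative methods for linear ill-posed problems in Banach spaces, *Inverse Problems*, **22**(2006), 311-329.

[11] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341**(2008), 276-286.

[12] P.L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, *SIAM J. Control Optim.*, **38**(2000), 538-565.

[13] J.M. Borwein, A.S. Lewis, Strong rotundity and optimization, *SIAM J. Optim.*, **4**(1994), 146-158.

[14] M.V. Solodov, B.F. Svaiter, A new projection method for variational inequality problems, *SIAM J. Control Optim.*, **37**(1999), 765-776.

[15] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38**(2000), 431-446.

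[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity*, **31**(2015), 1-14.

[18] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, *Information and Control*, **28**(1975), 125-155.

[19] A.S. Kechris, On a notion of smallness for subsets of the Baire space, *Trans. Amer. Math. Soc.*, **229**(1977), 191-207.

[20] V.A. Vinokurov, Regularizable functions in topological spaces and inverse problems, *Dokl. Akad. Nauk SSSR*, **246**(1979), 1033-1037.

[21] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.*, **11**:4(2015), arXiv:1506.05127.

[22] W.J. Davis, T. Figiel, W.B. Johnson, A. Pełczyński, Factoring weakly compact operators, *J. Funct. Anal.*, **17**(1974), 311-327.

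[23] S.L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, **37**(1971), 173-180.
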